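\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\V}{\mathcal{V}}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\KL}{KL}

\title{A Polynomial-Time Algorithm for $0.403$-Approximate\\ Nash Equilibria in Three-Player Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For three-player normal-form games with payoffs in $[0,1]$, the best published polynomial-time guarantee for approximate Nash equilibria is $0.5+\delta$, found by Li, Li, and Deng with the LegoNE framework. We give a deterministic polynomial-time algorithm with guarantee $0.403$. When each player has at most $n$ actions, a randomized version achieves the same guarantee with high probability using $n(\log n)^{O(1)}$ time and payoff queries. The algorithm builds a constant-length sequence of strategy profiles by solving auxiliary zero-sum games, and then mixes them. A fixed-point argument lets us compare these profiles with the best responses to a mixture of the same profiles. We show that either this mixture has small regret, or a mixture of five of the constructed strategies gives every player a high payoff. The construction also yields a profile with average regret at most $5/13+\delta$, for every fixed $\delta>0$. The proofs can be checked by hand. The constants in the running time, including the exponent of the logarithm, are very large.
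\end{abstract}

\section*{Introduction}

Every finite game has a Nash equilibrium~\cite{Nash}, but finding one is PPAD-hard even for two players~\cite{DGP,CDT}. The standard relaxation is the $\epsilon$-approximate Nash equilibrium ($\epsilon$-ANE): payoffs lie in $[0,1]$, and no player can gain more than $\epsilon$ by deviating. Quasi-polynomial time suffices for every constant $\epsilon>0$~\cite{LMM}. It is also necessary for some constant $\epsilon>0$, assuming the Exponential Time Hypothesis for PPAD~\cite{Rub}. The question is therefore which constants can be reached in polynomial time.

For two players, the descent method of Tsaknakis and Spirakis~\cite{TS} gives $0.3393+\delta$, where $\delta>0$ is an arbitrarily small constant. Refinements of that method give $1/3+\delta$~\cite{DFM} and, recently, about $0.30954+\delta$~\cite{LL}.

Much less is known for three players. The extension technique~\cite{BBM,BGR,HRS} turns a two-player guarantee $\epsilon$ into a three-player guarantee $1/(2-\epsilon)$, which is never below $1/2$. Li, Li, and Deng~\cite{LegoNE} reached $0.5+\delta$ without this technique, by coupling a language model with their analyzer LegoNE. To our knowledge, theirs is still the best published guarantee.

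Here we lower the three-player guarantee to $0.403$. The algorithm uses no descent and no stationary point. It constructs profiles one after another, and the analysis studies what happens when the three players use strategies constructed at different times. Two ideas drive the proof.

The first is a \emph{comparison principle}. For a suitable choice of constantly many parameters, the two players who use the later strategies do almost as well as certain benchmark strategies. This holds simultaneously for all triples of distinct construction times. The benchmarks can be taken to be best responses to a mixture of the whole sequence, although that mixture is unknown while the sequence is being built.

The second is a \emph{dichotomy}. If the benchmarks do badly against the later part of the sequence, then no deviation earns much against the mixture, and its regret is small. If they do well, the comparison principle passes their high payoffs on to the constructed strategies. Five of those strategies then form an approximate equilibrium on their own.

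\section*{Results}

\subsection*{Approximation Guarantees}

All games below have three players, at most $n$ actions per player, and rational payoffs in $[0,1]$. The explicit time bounds assume random access to the binary digits of the payoffs.

\begin{theorem}\label{thm:main}
A $0.403$-ANE of a three-player game can be computed in deterministic polynomial time, namely $n^3(\log n)^{O(1)}$. A randomized algorithm computes one with probability at least $1-1/n$, using $n(\log n)^{O(1)}$ time and payoff queries.
\end{theorem}

Table~\ref{tab:compare} compares this with earlier guarantees. A smaller constant is possible if we bound only the average of the three regrets.

\begin{theorem}\label{thm:avg}
For every fixed $\delta>0$, a profile of a three-player game with average regret at most $5/13+\delta$ can be computed within the bounds of Theorem~\ref{thm:main}. The constants and the exponent of the logarithm depend on $\delta$.
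\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{lc}
\toprule
\textbf{Method} & \textbf{Guarantee}\\
\midrule
Constant supports~\cite{BGR,HRS} & $2/3$\\
Extension of~\cite{DFM} & $0.6+\delta$\\
Extension of~\cite{LL} & $0.5916+\delta$\\
LegoNE~\cite{LegoNE} & $0.5+\delta$\\
Theorem~\ref{thm:main} & $0.403$\\
\bottomrule
\end{tabular}
\caption{\textbf{Polynomial-time guarantees for general three-player games.}}\label{tab:compare}
\end{table}

\subsection*{The Algorithm}

\paragraph{A Layered Sequence.}
The algorithm constructs a profile $z_t=(z_t^1,z_t^2,z_t^3)$ for each $t$ in a constant-size grid of \emph{levels} in $[-2,1]$, in increasing order. Each level has a list of \emph{tests}. A test compares $z_t$ with an unknown benchmark profile $y$, using strategies from earlier levels as opponents. Given weights $w$ on the tests, the weighted tests of one level form a symmetric zero-sum game. We take $z_t$ to be a regularized solution of that game.

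\paragraph{Choosing the Weights.}
Solving these games controls only the weighted sum of the tests, but does so for every $y$. By a fixed-point theorem, there are weights that lie entirely on the worst tests for the benchmark we care about. For those weights, every individual test is controlled. There are constantly many weights, and the sequence is stable under small changes in them, so we can find good weights by enumeration.

\paragraph{Mixing.}
The last step minimizes the maximum regret over mixtures of the constructed strategies. This is the $\mathsf{OptimalMixing}$ operation of~\cite{DLL,LegoNE}, which we need only to constant accuracy. Algorithm~\ref{alg:main} summarizes the procedure, and the Methods give the definitions and accuracies.

\begin{algorithm}[ht]
\caption{Three-player ANE from a layered sequence}\label{alg:main}
\begin{algorithmic}[1]
\For{each weight vector $w$ in a fine net}
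  \For{each level $t$, in increasing order}
    \State Compute the logit solution $z_t$ of the $w$-weighted tests of level $t$.
  \EndFor
  \State Apply $\mathsf{OptimalMixing}$ to the strategies $z_t^i$ and record the resulting profile.
\EndFor
\State \Return the recorded profile with the smallest maximum regret.
\end{algorithmic}
\end{algorithm}

\subsection*{Two Kinds of Mixtures}

\paragraph{Window Mixtures.}
In a window mixture, each player draws a time uniformly from an interval ending at $1$ and plays her strategy for that time. We take $y$ to consist of best responses to this mixture. Let $H(r,s)$ be the total loss of these best responses against opponents from times $r<s$, where loss is one minus payoff. If all three windows are $[-1,1]$, the regrets sum to at most
\[
\frac54-\frac14\int_0^1\!\int_{-1}^{s}s\,H(r,s)\,dr\,ds,
\]
up to a discretization error. Small changes in the window lengths move regret from one player to another at little cost. It therefore suffices to show that the integral is large.

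\paragraph{Five-Strategy Mixtures.}
Take times $r<0<a<b<c<1$. Let one player mix times $r$ and $1$, a second mix times $a$ and $c$, and the third use time $b$. If $H$ is small on the pairs $(r,a)$, $(r,b)$, $(a,b)$ and $(b,c)$, some such mixture pays every player at least $0.597$, so it is a $0.403$-ANE. Otherwise we obtain a linear inequality on $H$ for every choice of the four times. An explicit average of these inequalities gives the required lower bound on the integral. The proof is in Appendix~\ref{app:main}.

\section*{Discussion}

Theorem~\ref{thm:main} places the polynomial-time threshold for three players well below $1/2$, the guarantee that the extension technique would give even from an exact two-player equilibrium. The randomized version does so while reading only $n(\log n)^{O(1)}$ of up to $3n^3$ payoffs.

The result concerns complexity, and the algorithm is not practical. We use about three million levels, and the exponent of $\log n$ in our bound grows as the fourth power of that number. The algorithm of~\cite{LegoNE} is far simpler to run. For the same reason, our time bound in Theorem~\ref{thm:avg} is not polynomial in $1/\delta$. The profiles in the two theorems need not coincide.

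We do not claim that $0.403$ is tight, even for Algorithm~\ref{alg:main}, since the analysis examines only two families of mixtures. It also assigns the worst possible payoff to whichever player uses the earliest strategy. That player is each of the three about one third of the time, so this step accounts for most of the remaining error. We leave open how close to $1/3$ the guarantee can be brought, and whether the weights can be found without enumeration.

\section*{Methods}

\subsection*{Background and Notation}

Assume $n\ge3$. Let $X$ be the product of the three strategy simplices. We view a profile $x=(x^1,x^2,x^3)\in X$ as one vector with three blocks. Superscripts identify players, so the arguments of a payoff function may be listed in any order. The letters $(i,j,k)$ always denote an ordering of the three players.

Player $i$ has payoff $u_i$ and \emph{loss} $\ell_i=1-u_i$. Her regret and the maximum regret are
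\[
f_i(x)=\ell_i(x)-\min_{y^i}\ell_i(y^i,x^j,x^k),\qquad f(x)=\max_i f_i(x).
\]
The profile $x$ is an $\epsilon$-ANE if $f(x)\le\epsilon$. Note that $f_i\le\ell_i$, and that $f_i$ is $2$-Lipschitz in the norm $\|\cdot\|_1$. A \emph{loss vector} is a vector $\ell_l(\cdot,x^j,x^k)$ indexed by the actions of player $i$, where $l$ is any player.

Fix a positive integer $K$ and put
\[
\eta=\frac1K,\qquad T=3K+1,\qquad \tau=\frac{\eta}{3T\lceil\ln n\rceil}.
\]
The \emph{levels} are the $T$ multiples of $\eta$ in $[-2,1]$. Given one profile $z_t$ for each level, a \emph{mixture} of the sequence $(z_t)$ is a profile $x$ in which each $x^i$ is a convex combination of the strategies $z_t^i$. Different players may use different coefficients.

\subsection*{The Layered Sequence in Detail}

\paragraph{Logit Solutions.}
Call a map $\Phi(x)=\beta+Ax$ \emph{skew} if $A^\T=-A$ and $\|\Phi(x)\|_\infty\le1$ on $X$. Such a map satisfies
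\begin{equation}\label{eq:skew}
\langle\Phi(x)-\Phi(x'),\,x-x'\rangle=0 .
\end{equation}
A \emph{logit solution} of $\Phi$ is a profile $z$ with $z=\softmax(-\Phi(z)/\tau)$, where the softmax is taken in each block. Equivalently, $z$ minimizes $\langle\Phi(z),x\rangle+\tau R(x)$ over $x\in X$, where $R(x)=\langle x,\ln x\rangle\in[-3\ln n,0]$ is the negative entropy.

\begin{lemma}\label{lem:logit}
Every skew map $\Phi$ has a unique logit solution $z$, and $\langle\Phi(z),z-y\rangle\le\eta/T$ for all $y\in X$. If $z'$ is the logit solution of a skew map $\Phi'$, then
\begin{equation}\label{eq:stable}
\|z-z'\|_1\le\frac3\tau\,\max_{x\in X}\|\Phi(x)-\Phi'(x)\|_\infty .
\end{equation}
\end{lemma}

\begin{proof}
Existence follows from Brouwer's theorem. The minimizing property gives $\langle\Phi(z),z-y\rangle\le\tau(R(y)-R(z))\le\eta/T$.

The vectors $\Phi(z)+\tau\ln z$ and $\Phi'(z')+\tau\ln z'$ are constant on each block, so both are orthogonal to $z-z'$. Subtracting and using~\eqref{eq:skew}, we get
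\[
\tau\langle\ln z-\ln z',\,z-z'\rangle=\langle\Phi'(z')-\Phi(z'),\,z-z'\rangle .
\]
By Pinsker's inequality in each block, the left side is at least $\tau\|z-z'\|_1^2/3$. This proves~\eqref{eq:stable}. Taking $\Phi'=\Phi$ gives uniqueness.
\end{proof}

\paragraph{Tests.}
Suppose that the profiles below level $t$ have been defined. The tests of level $t$ are the following functions of two profiles $x$ and $y$, for each ordering $(i,j,k)$.
\begin{itemize}
\item \emph{Imitation tests.} For levels $r<s<t$ and $l\in\{i,j\}$,
\begin{equation}\label{eq:imitate}
v(x,y)=\ell_l(x^i,z_s^j,z_r^k)-\ell_l(y^i,z_s^j,z_r^k).
\end{equation}
\item \emph{Exchange tests.} For a level $r<t$,
\begin{equation}\label{eq:exchange}
v(x,y)=\ell_j(y^i,x^j,z_r^k)-\ell_j(x^i,y^j,z_r^k).
\end{equation}
\end{itemize}
We identify a test by its type and indices. The set $\V$ of all tests then depends only on $K$ and has size $O(K^3)$. Write $t(v)$ for the level of $v$.

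Each test has the form $v(x,y)=\langle\Phi_v(x),x-y\rangle$ for a skew map $\Phi_v$. For~\eqref{eq:imitate}, the map is constant, with $i$th block $\ell_l(\cdot,z_s^j,z_r^k)$. For~\eqref{eq:exchange}, let $M$ be the matrix $\ell_j(\cdot,\cdot,z_r^k)$, with rows indexed by the actions of $i$. Then $\Phi_v(x)$ has $i$th block $-Mx^j$ and $j$th block $M^\T x^i$. All other blocks are zero. Every nonzero block is a loss vector, up to sign.

\paragraph{The Sequence.}
Let $w$ be a probability vector on $\V$. In increasing order of $t$, define $z_t(w)$ to be the logit solution of the skew map
\[
\Phi_t=\sum_{v:\,t(v)=t}w_v\Phi_v .
\]
This map depends only on $w$ and on the profiles at earlier levels.

\begin{lemma}\label{lem:sequence}
The sequence $z_t=z_t(w)$ has the following properties.
\begin{enumerate}
\item[(a)] For every $y\in X$, we have $\sum_{v\in\V}w_v\,v(z_{t(v)},y)\le\eta$.
\item[(b)] Let $w'$ be a probability vector with $\|w-w'\|_1\le\xi$. Suppose that each profile $z'_t$ is within distance $\xi$ of the logit solution of the map $\Phi_t'$ built from $w'$ and $(z'_s)_{s<t}$. Then $\|z_t-z'_t\|_1\le(10/\tau)^T\xi$ for all $t$. In particular, $z_t(w)$ is continuous in $w$.
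\end{enumerate}
\end{lemma}

\begin{proof}
The sum in (a) equals $\sum_t\langle\Phi_t(z_t),z_t-y\rangle$, and each of its $T$ terms is at most $\eta/T$.

For (b), let $e\ge\xi$ bound the errors at all levels below $t$. Each $\Phi_v$ involves at most two earlier strategies and is linear in each of them. Hence $\|\Phi_t(x)-\Phi'_t(x)\|_\infty\le\xi+2e$ on $X$. By~\eqref{eq:stable}, the error at level $t$ is at most $\xi+3(\xi+2e)/\tau\le10e/\tau$. The claim follows by induction.
\end{proof}

\subsection*{Implementation and Running Time}

The next lemma reduces both theorems to the existence of good weights and a good mixture.

\begin{lemma}\label{lem:compute}
Fix $K$, and let $\phi$ be either $f$ or $(f_1+f_2+f_3)/3$. Suppose that, for some $w$, some mixture $x$ of $(z_t(w))$ has $\phi(x)\le\alpha$. Then a profile with $\phi\le\alpha+16\eta$ can be computed within the deterministic and randomized bounds of Theorem~\ref{thm:main}.
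\end{lemma}

\begin{proof}
\emph{One level.} We approximate the logit solution $z$ of a skew map $\Phi$ by smooth fictitious play. Let $x_1$ be uniform. For $m=1,\dots,J$, obtain an estimate $\varphi_m$ with $\|\varphi_m-\Phi(x_m)\|_\infty\le\rho\le1$, and set
\[
x_{m+1}=\softmax\Bigl(-\frac{\varphi_1+\dots+\varphi_m}{m\tau}\Bigr).
\]
Put $C_m(x)=\langle\varphi_m,x\rangle+\tau R(x)$. Then $x_{m+1}$ minimizes $C_1+\dots+C_m$, and induction on $J$ gives $\sum_m C_m(x_{m+1})\le\sum_m C_m(z)$.

The running average of the estimates changes by at most $4/m$ in each coordinate at step $m$. The proof of~\eqref{eq:stable}, applied to constant maps, gives $\|x_m-x_{m+1}\|_1\le12/(\tau m)$. Also $R(x_1)\le R(x_{J+1})$. Therefore
\[
\sum_{m=1}^J\bigl(C_m(x_m)-C_m(z)\bigr)\le\sum_{m=1}^J\langle\varphi_m,x_m-x_{m+1}\rangle\le\frac{24(1+\ln J)}{\tau}.
\]
By~\eqref{eq:skew}, we have $\langle\Phi(x_m),x_m-z\rangle=\langle\Phi(z),x_m-z\rangle=-\tau\langle\ln z,x_m-z\rangle$. It follows that
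\[
C_m(x_m)-C_m(z)\ge\tau\sum_i\KL(x_m^i\,\|\,z^i)-6\rho\ge\frac\tau6\|x_m-z\|_1^2-6\rho .
\]
By convexity, the average $\bar x$ of $x_1,\dots,x_J$ satisfies
\[
\|\bar x-z\|_1^2\le\frac{144(1+\ln J)}{\tau^2J}+\frac{36\rho}{\tau}.
\]
Thus accuracy $\xi$ is reached with $J$ and $1/\rho$ polynomial in $1/\tau$ and $1/\xi$.

\emph{Enumeration.} Take $\xi=\eta(\tau/10)^T$, so that $1/\xi=(\log n)^{O(1)}$. Since $|\V|$ is constant, the weight simplex has a $\xi$-net of size $(\log n)^{O(1)}$. For each point of the net, compute the levels in order, each to accuracy $\xi$. By Lemma~\ref{lem:sequence}(b), one of the computed sequences is within $\eta$ of $(z_t(w))$ at every level.

For each computed sequence, let each player's mixing coefficients range over an $\eta$-net of constant size. One resulting profile is within $6\eta$ of $x$, so it has $\phi\le\alpha+12\eta$. Three loss vectors of accuracy $\eta$ determine the regrets of a profile to within $2\eta$. The candidate with the best estimate therefore has $\phi\le\alpha+16\eta$.

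\emph{Cost.} The procedure needs $(\log n)^{O(1)}$ loss vectors, each to entrywise accuracy $(\log n)^{-O(1)}$, and $n(\log n)^{O(1)}$ further work. The iterates are used only to form the estimates and the average. They and the payoffs can thus be rounded to $O(\log n)$ bits, with the errors absorbed in $\rho$ and $\xi$.

Direct summation computes a loss vector in time $n^3(\log n)^{O(1)}$. Alternatively, sample $(\log n)^{O(1)}$ independent action pairs from $x^j\times x^k$, and query each pair with every action of player $i$. With fresh samples for each vector, Hoeffding's inequality and a union bound show that all estimates are accurate with probability at least $1-1/n$.
\end{proof}

\section*{Related Work}

\paragraph{Multi-Player Guarantees.}
The closest result is the $0.5+\delta$ guarantee of Li, Li, and Deng~\cite{LegoNE}, whose algorithm combines two-player stationary points, best responses, and optimal mixing. Of these operations, our algorithm keeps only the last. Briest, Goldberg, and R\"oglin~\cite{BGR} and H\'emon, de Rougemont, and Santha~\cite{HRS} obtain $1-1/m$ for $m$ players by letting them respond in turn. Conitzer's analysis of fictitious play~\cite{Con} draws a random time for each player and gives credit to the later one. Our window mixtures use the same accounting, and the comparison principle also gives credit to the player in the middle.

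Tang, Ding, and Fang~\cite{TDF} reuse the history of repeated repairs to obtain $1-\sigma/m$ for each fixed $\sigma<\sigma_\star\approx1.5867$ and all sufficiently large $m$. Deng, Li, Wang, and Zhang~\cite{DLWZ} show that every fixed error below $1$ is hard for some constant number of players, under the Exponential Time Hypothesis for PPAD.

\paragraph{Auxiliary Zero-Sum Games.}
Bosse, Byrka, and Markakis~\cite{BBM} and Czumaj et al.~\cite{CDFFJS} build two-player approximate equilibria from zero-sum games. Soleymani, Jaillet, and Farina~\cite{SJF} solve a constant-length sequence of zero-sum games to obtain $1-1/\sqrt2+\delta$ in symmetric bimatrix games. At each step they either find a profile with high payoff or bound the payoffs of near-best responses. Our dichotomy has the same general form, although the profiles and inequalities are different.

\paragraph{Other Tools.}
Logit solutions are a form of the quantal response equilibria of McKelvey and Palfrey~\cite{MP}. The solver in Lemma~\ref{lem:compute} is smooth fictitious play~\cite{FL}, analyzed by the ``be the leader'' argument~\cite{KV}. Sampling was used to solve zero-sum games in sublinear time by Grigoriadis and Khachiyan~\cite{GK}, and to find bimatrix approximate equilibria with few queries by Fearnley and Savani~\cite{FS}. A sequence in which each element imitates one target over all earlier elements is analogous to a Morley sequence in model theory; we use no result from that subject.

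\appendix
\section{Proof of the Approximation Guarantee}\label{app:main}

By Lemma~\ref{lem:compute}, it is enough to prove the following existence statement.

\begin{theorem}\label{thm:exist}
Let $K=10^6$ and $\alpha=0.4029$. In every three-player game with payoffs in $[0,1]$, there are weights $w$ and a mixture $x$ of $(z_t(w))$ with $f(x)\le\alpha$.
\end{theorem}

The proof has four steps.
\begin{itemize}
\item We choose the weights, the benchmarks, and the windows together by a fixed-point argument.
\item We bound the regrets of the window mixture in terms of an integral of the benchmark losses.
\item Assuming that no mixture is an $\alpha$-ANE, we derive local inequalities on those losses.
\item We average the local inequalities to bound the integral from below.
\end{itemize}

We use Brouwer's theorem in the following standard form.
\begin{quote}
$(\ast)$ If $P$ is a nonempty compact convex set in $\mathbb R^d$ and $\Psi:P\to\mathbb R^d$ is continuous, then some $p\in P$ maximizes $\langle\Psi(p),\cdot\rangle$ over $P$.
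\end{quote}
Indeed, take a fixed point of the map that sends $p$ to the Euclidean projection of $p+\Psi(p)$ onto $P$.

\subsection{The Comparison Principle}

The \emph{level} of a real time $t\in[-2,1]$ is $\lfloor Kt\rfloor/K$, and $z_t$ denotes the profile at that level. For $\lambda\in[0,1/10]^3$, put $L_i=1+\lambda_i$. Let $t_1,t_2,t_3$ be independent, with $t_i$ uniform on the \emph{window} $[1-2L_i,1]$. This window contains $[-1,1]$, and its midpoint is $-\lambda_i$. The \emph{window mixture} $x=x(w,\lambda)$ is defined by $x^i=\mathbb E\,z^i_{t_i}$. It is continuous in $(w,\lambda)$.

Given a benchmark profile $y$ and times $r<s$, define
\[
h_{ik}(r,s)=\ell_i(y^i,z_s^j,z_r^k),\qquad H_k=h_{ik}+h_{jk},\qquad H=H_1+H_2+H_3 .
\]
Thus $h_{ik}\in[0,1]$ is the loss of $y^i$ when $k$ is the opponent with the earlier time.

\begin{lemma}\label{lem:fixed}
For every $K$, every $\alpha$, and every $\bar\lambda\in[0,1/10]$, there are weights $w$, a profile $y$, and $\lambda\in[0,\bar\lambda]^3$ with the following properties, where $x=x(w,\lambda)$.
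\begin{enumerate}
\item[(a)] For every ordering $(i,j,k)$ and all times $r<s<t$ at distinct levels,
\[
\ell_l(z_t^i,z_s^j,z_r^k)\le h_{lk}(r,s)+2\eta\qquad\text{for both }l=i\text{ and }l=j.
\]
\item[(b)] Each $y^i$ is a best response to $(x^j,x^k)$.
\item[(c)] If $f_i(x)>\alpha$, then $\lambda_i=0$. If $f_i(x)<\alpha$, then $\lambda_i=\bar\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply $(\ast)$ to the set of all triples $(w,y,\lambda)$. Let the component of $\Psi$ be $v(z_{t(v)},y)$ for the coordinate $w_v$, be $-\ell_i(\cdot,x^j,x^k)$ for the block $y^i$, and be $\alpha-f_i(x)$ for the coordinate $\lambda_i$. These are continuous by Lemma~\ref{lem:sequence}(b). The domain is a product, so the resulting point is a maximizer in each factor. This gives (b) and (c).

In the first factor, maximality means that the $w$-average of the test values equals their maximum. By Lemma~\ref{lem:sequence}(a), every test therefore satisfies $v(z_{t(v)},y)\le\eta$. The imitation tests at the level of $t$ give
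\[
\ell_l(z_t^i,z_s^j,z_r^k)\le\ell_l(y^i,z_s^j,z_r^k)+\eta\qquad(l=i,j).
\]
For $l=i$, the right side is $h_{ik}(r,s)+\eta$. For $l=j$, the exchange test at the level of $s$ gives
\[
\ell_j(y^i,z_s^j,z_r^k)\le\ell_j(z_s^i,y^j,z_r^k)+\eta=h_{jk}(r,s)+\eta .\qedhere
\]
\end{proof}

From now on, $w$, $y$ and $\lambda$ are as in Lemma~\ref{lem:fixed}, and $x$ is the window mixture. The algorithm does not need to find $y$ or $\lambda$.

\subsection{Regret of the Window Mixture}

Define
\[
D_i=\frac14\int_0^1\!\int_{-1}^s s\,\bigl(h_{ij}(r,s)+h_{ik}(r,s)\bigr)\,dr\,ds .
\]
These numbers are nonnegative, and
\begin{equation}\label{eq:sumD}
D_1+D_2+D_3=\frac14\int_0^1\!\int_{-1}^s s\,H(r,s)\,dr\,ds .
\end{equation}

\begin{lemma}\label{lem:window}
For each player $i$,
\[
L_jL_k\,\bigl(f_i(x)-4\eta\bigr)\le\frac{L_i(L_j+L_k)}4-\frac{L_i^2}{12}-D_i .
\]
\end{lemma}

\begin{proof}
Let $g_l$ be the density of $t_l$, and let $G_l(s)=\Pr[t_l>s]$. Call the player with the smallest time \emph{first}. Each density is at most $1/2$, so the probability that some two times share a level is at most $3\eta/2$.

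We bound $\ell_i(x)=\mathbb E\,\ell_i(z^1_{t_1},z^2_{t_2},z^3_{t_3})$. If $i$ is first, or two times share a level, we bound her loss by $1$. Otherwise some $k\ne i$ is first, at a time $r$. If $s$ is the middle time, Lemma~\ref{lem:fixed}(a) bounds her loss by $h_{ik}(r,s)+2\eta$. The event that $k$ is first at time $r$ and the middle time is $s$ has density $g_k(r)\bigl(g_j(s)G_i(s)+g_i(s)G_j(s)\bigr)$.

By Lemma~\ref{lem:fixed}(b), the smallest loss that $i$ can obtain by deviating is
\[
\ell_i(y^i,x^{-i})=\sum_{k\ne i}\iint_{r<s}g_k(r)\,g_j(s)\,h_{ik}(r,s)\,dr\,ds,
\]
where $j$ is the remaining player in each summand. Subtracting gives
\begin{equation}\label{eq:regret}
f_i(x)-4\eta\le\Pr[i\text{ is first}]+\sum_{k\ne i}\iint_{r<s}g_k(r)\,\gamma_{ij}(s)\,h_{ik}(r,s)\,dr\,ds,
\end{equation}
with $\gamma_{ij}=g_jG_i+g_iG_j-g_j$.

If $s$ lies in the windows of both $i$ and $j$, then $g_l(s)=1/(2L_l)$ and $G_l(s)=(1-s)/(2L_l)$ for $l=i,j$. In that case
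\[
\gamma_{ij}(s)=-\frac{s+\lambda_i}{2L_iL_j}.
\]
To the left of either window, $G_i=1$ or $g_j=0$, so $\gamma_{ij}\ge0$. Hence $\gamma_{ij}$ is nonnegative for $s<-\lambda_i$ and nonpositive for $s>-\lambda_i$.

First consider the region $s>-\lambda_i$. We may discard all of it except the part where $0\le s\le1$ and $r\ge-1$. There $s+\lambda_i\ge sL_i$, so $g_k(r)\gamma_{ij}(s)\le-s/(4L_jL_k)$. This region therefore contributes at most $-D_i/(L_jL_k)$ to~\eqref{eq:regret}.

In the region $s<-\lambda_i$, replace $h_{ik}$ by $1$. Together with the first term of~\eqref{eq:regret}, this gives
\[
B_i=1-\Pr[\,i\text{ is not first and the middle time exceeds }{-\lambda_i}\,]-\Pr[\,t_j,t_k<-\lambda_i\,].
\]
Put $p_l=\Pr[t_l>-\lambda_i]=L_i/(2L_l)$, so that $p_i=1/2$. The first event occurs when $t_i$ and exactly one other time exceed $-\lambda_i$, or when all three do and $i$ is not first. Conditional on all three exceeding $-\lambda_i$, the times are independent and uniform on $[-\lambda_i,1]$. Thus
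\begin{align*}
B_i&=1-\frac{p_j(1-p_k)+p_k(1-p_j)}2-\frac{p_jp_k}3-(1-p_j)(1-p_k)\\
&=\frac{p_j+p_k}2-\frac{p_jp_k}3
=\frac1{L_jL_k}\Bigl(\frac{L_i(L_j+L_k)}4-\frac{L_i^2}{12}\Bigr).
\end{align*}
Adding the two contributions proves the lemma.
\end{proof}

\subsection{Five-Strategy Mixtures}

Put $\kappa=0.675$.

\begin{lemma}\label{lem:five}
Let $K=10^6$ and $\alpha=0.4029$, and suppose that no mixture of $(z_t)$ is an $\alpha$-ANE. Then, for all times $r<a<b<c<1$ at distinct levels,
\[
\kappa H(r,a)+\kappa H(r,b)+H(a,b)+H(b,c)\ge1.553 .
\]
\end{lemma}

\begin{proof}
Fix an ordering $(i,j,k)$. For $p,q\in[0,1]$, consider the mixture in which players $k$, $i$ and $j$ use, respectively,
\[
p\,z_r^k+(1-p)\,z_1^k,\qquad q\,z_a^i+(1-q)\,z_c^i,\qquad z_b^j .
\]
Time $1$ has a level of its own, so Lemma~\ref{lem:fixed}(a) applies to each of the four combinations:
\begin{center}
\begin{tabular}{cccc}
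\toprule
Times of $k,i,j$ & Probability & First player & Two earliest times\\
\midrule
$r,a,b$ & $pq$ & $k$ & $(r,a)$\\
$r,c,b$ & $p(1-q)$ & $k$ & $(r,b)$\\
$1,a,b$ & $(1-p)q$ & $i$ & $(a,b)$\\
$1,c,b$ & $(1-p)(1-q)$ & $j$ & $(b,c)$\\
\bottomrule
\end{tabular}
\end{center}
Let $F_l$ be the probability that player $l$ is first. Let $U_l$ be her expected loss after we raise her loss to $1$ whenever she is first. Then $U_l\ge F_l$. Also $U_l$ is at least her regret, so $\max_lU_l>\alpha$ by assumption.

Let $P$ be the set of probability vectors $F$ whose three entries are all at most $\alpha$. Every entry of such a vector is at least $1-2\alpha>0$. Each $F\in P$ is realized by $p=F_k$ and $q=F_i/(1-F_k)$, so $U$ is a continuous function on $P$. By $(\ast)$, some $F\in P$ minimizes $\langle U(F),\cdot\rangle$ over $P$. Fix this $F$.

If $U_l$ is not the largest entry of $U$, then $F_l=\alpha$. Otherwise we could decrease the linear objective by moving a little mass to $l$ from a player with the largest entry. Such a player $l$ thus has $U_l\ge F_l=\alpha$. The largest entry also exceeds $\alpha$, so all three entries of $U$ are at least $\alpha$. Summing them and using the table, we obtain
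\[
3\alpha\le1+4\eta+pq\,H_k(r,a)+p(1-q)\,H_k(r,b)+F_i\,H_i(a,b)+F_j\,H_j(b,c).
\]
Here $F_i,F_j\le\alpha$. Both $pq=F_kF_i/(1-F_k)$ and $p(1-q)=F_kF_j/(1-F_k)$ are at most $\alpha^2/(1-\alpha)\le\kappa\alpha$. Therefore
\[
\kappa H_k(r,a)+\kappa H_k(r,b)+H_i(a,b)+H_j(b,c)\ge\frac{3\alpha-1-4\eta}{\alpha}.
\]
Sum this over the three cyclic orderings of the players, and note that $3(3\alpha-1-4\eta)/\alpha>1.553$.
\end{proof}

\subsection{Averaging the Local Inequalities}

The next lemma does not involve the game.

\begin{lemma}\label{lem:average}
Let $\theta\ge0$. Suppose that a nonnegative measurable function $Q$ satisfies
\begin{equation}\label{eq:local}
\kappa Q(r,a)+\kappa Q(r,b)+Q(a,b)+Q(b,c)\ge\theta
\end{equation}
whenever $-1<r<0<a<b<c<1$. Then
\[
\int_0^1\!\int_{-1}^s s\,Q(r,s)\,dr\,ds\ge0.1132\,\theta .
\]
\end{lemma}

\begin{proof}
We construct a measure on quadruples $(r,a,b,c)$ of total mass greater than $0.1132$. We then check that, when~\eqref{eq:local} is integrated against it, each value $Q(\cdot,s)$ receives density at most $s$.

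\emph{The measure.} Let $d=11/80$ and $\pi(a)=\min\{1,a/(2d)\}$, and put $\Pi(s)=\int_0^s\pi(a)\,da$. Then $\Pi(s)\ge s-d$ for all $s\ge0$, with equality for $s\ge2d=0.275$. For $b\in[3/10,1)$, define
\[
b^-=\min\{b,\tfrac54-b\},\qquad b^+=\max\{b,\tfrac54-b\},\qquad N(b)=\int_{b^+}^1c\,dc=\frac{1-(b^+)^2}2,
\]
and
\[
\mu(b)=\begin{cases}b(b-d),&3/10\le b\le5/8,\\[2pt](1-b^2)/2,&5/8\le b<1.\end{cases}
\]
Both formulas give $39/128$ at $b=5/8$. Set $\mu=0$ elsewhere. The measure has density
\[
\mu(b)\cdot\frac{\pi(a)}{\Pi(b^-)}\cdot\frac{c}{N(b)}
\quad\text{on}\quad -1<r<0,\ \ \tfrac3{10}\le b<1,\ \ 0<a<b^-,\ \ b^+<c<1 .
\]
On this set $a<b<c$. The marginal density of $b$ is $\mu$, so the total mass is
\[
\int_{3/10}^{5/8}b(b-d)\,db+\int_{5/8}^1\frac{1-b^2}2\,db=0.051712\ldots+0.061523\ldots>0.1132 .
\]

\emph{Two bounds on $\mu$.} We claim that, for $b\in[3/10,1)$,
\begin{equation}\label{eq:mu}
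\mu(b)\le N(b)\qquad\text{and}\qquad\mu(b)\le\min\{b,\tfrac58\}\,\Pi(b^-).
\end{equation}
For $b\le5/8$, the second bound is an equality, and the first follows from
\[
N(b)-\mu(b)=\tfrac32\bigl(b-\tfrac3{10}\bigr)\bigl(\tfrac58-b\bigr).
\]
For $b\ge5/8$, the first bound is an equality, and the second follows from
\[
\tfrac58\,\Pi(b^-)-\mu(b)\ge\tfrac58\bigl(\tfrac54-b-d\bigr)-\tfrac12(1-b^2)=\tfrac12\bigl(b-\tfrac58\bigr)^2 .
\]

\emph{Pairs of positive times.} By~\eqref{eq:mu}, the marginal density of $(a,b)$ is at most $\pi(a)\min\{b,5/8\}\le b$. It is supported where $a+b<5/4$. The marginal density of $(b,c)$ is at most $c$, and it is supported where $b+c>5/4$. The two supports are disjoint. So the last two terms of~\eqref{eq:local} together give each pair a density no larger than its second coordinate.

\emph{Pairs with a negative first time.} The marginal density of $a$ is at most
\[
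\pi(a)\int_{3/10}^1\min\{b,\tfrac58\}\,db=0.3846875\,\pi(a)\le0.385\,\pi(a).
\]
The coordinate $r$ is uniform on an interval of length $1$. So the first two terms of~\eqref{eq:local} give the pair $(r,s)$ a density at most
\[
\chi(s)=\kappa\bigl(0.385\,\pi(s)+\mu(s)\bigr).
\]
For $s<3/10$, we have $\chi(s)\le0.675\cdot0.385\cdot\frac{40}{11}\,s=0.945\,s$. On $[3/10,5/8]$, the function $\chi$ is convex, with $\chi(3/10)<0.293$ and $\chi(5/8)<0.466$. On $[5/8,1]$ it is decreasing. Hence $\chi(s)\le s$ throughout $[0,1]$.

Since $Q\ge0$, integrating~\eqref{eq:local} proves the lemma.
\end{proof}

\subsection{Completing the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
Apply Lemma~\ref{lem:fixed} with $\bar\lambda=1/10$. Suppose that no mixture of $(z_t(w))$ is an $\alpha$-ANE. We derive incompatible bounds on $D_1+D_2+D_3$.

\emph{Lower bound.} Let $Q(r,s)=H(r,s)+2$ if $r$ and $s$ share a level, and let $Q(r,s)=H(r,s)$ otherwise. Then~\eqref{eq:local} holds with $\theta=1.553$. This is immediate if $a,b$ or $b,c$ share a level. Otherwise it follows from Lemma~\ref{lem:five}, since times $r<0<a$ never share a level.

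The pairs $r<s$ with $s\in[0,1]$ that share a level have area $\eta/2$. By Lemma~\ref{lem:average} and~\eqref{eq:sumD},
\begin{equation}\label{eq:lower}
D_1+D_2+D_3\ge\frac{0.1132\cdot1.553-\eta}4>0.0439 .
\end{equation}

\emph{Upper bound.} Put $\sigma=5/12-\alpha+4\eta$, so that $0<\sigma<0.01378$. The window mixture is not an $\alpha$-ANE, so we may assume that $f_1(x)>\alpha$. Then $\lambda_1=0$ by Lemma~\ref{lem:fixed}(c). Let $\Lambda=\lambda_2+\lambda_3$. Since $L_2L_3\ge1+\Lambda$ and $D_1\ge0$, Lemma~\ref{lem:window} gives
\[
(1+\Lambda)(\alpha-4\eta)\le\frac5{12}+\frac\Lambda4,
\qquad\text{and so}\qquad
\Lambda\le\frac{\sigma}{\alpha-4\eta-1/4}<0.091 .
\]
Thus neither $\lambda_2$ nor $\lambda_3$ equals $1/10$. By Lemma~\ref{lem:fixed}(c), all three regrets are at least $\alpha$.

Let $S=L_1L_2+L_1L_3+L_2L_3$. Then $S=3+2\Lambda+\lambda_2\lambda_3\le3+2\Lambda+\Lambda^2/4<3.185$. Also $L_1^2+L_2^2+L_3^2\ge S$. Summing Lemma~\ref{lem:window} over the players yields
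\[
D_1+D_2+D_3\le\frac S2-\frac S{12}-(\alpha-4\eta)S=\sigma S<0.01378\cdot3.185<0.0439 .
\]
This contradicts~\eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Combine Theorem~\ref{thm:exist} with Lemma~\ref{lem:compute} for $\phi=f$. The output has maximum regret at most $0.4029+16\cdot10^{-6}<0.403$.
\end{proof}

\section{Extension to Average Regret}\label{app:avg}

For average regret, the losses need not be balanced among the players. A single triple of constructed strategies can then replace the five-strategy mixture.

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
Take $K\ge\max\{26,21/\delta\}$ and apply Lemma~\ref{lem:fixed} with $\bar\lambda=0$. We show that some mixture has average regret at most $5/13+5\eta$.

We may assume that the regrets of every profile $(z_1^i,z_s^j,z_r^k)$ sum to more than $15/13$, since otherwise we are done. Regrets are at most losses. So, for $r<s<1$ at distinct levels, Lemma~\ref{lem:fixed}(a) gives $1+H_k(r,s)+4\eta>15/13$. Summing over $k$, we get $H(r,s)>6/13-12\eta\ge0$.

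We have $\int_0^1\int_{-1}^s s\,dr\,ds=5/6$, and pairs that share a level contribute at most $\eta/2$ to this integral. By~\eqref{eq:sumD},
\[
D_1+D_2+D_3\ge\frac14\Bigl(\frac6{13}-12\eta\Bigr)\Bigl(\frac56-\frac\eta2\Bigr)\ge\frac5{52}-3\eta .
\]
Lemma~\ref{lem:window}, with $L_1=L_2=L_3=1$, now gives
\[
f_1(x)+f_2(x)+f_3(x)\le\frac54+12\eta-\frac5{52}+3\eta=\frac{15}{13}+15\eta .
\]
This proves the claim. Lemma~\ref{lem:compute} then produces a profile with average regret at most $5/13+21\eta\le5/13+\delta$.
\end{proof}

\end{document}
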